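# Quenches and shallow local minima in the Ising $p$-spin model at large $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of mean-field spin glasses suggest that elementary quenches, which only flip spins that lower the energy, can compete with the best known optimization algorithms. We prove a result of this kind for the pure Ising $p$-spin model, taking $N\to\infty$ first and then $p$ large. Consider any single spin-flip quench that chooses the next spin from the local fields it has seen, and treats fields smaller than $N^{-b}$ as zero, for a fixed $b$. It stops at energy density at most $-(1-o_p(1))\sqrt{\log p/p}$, which is asymptotically at least as low as the message passing threshold. It does not go below a constant multiple of this value. This covers the reluctant rule with that tolerance. The greedy and random rules reach the same level with no tolerance.

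The landscape does contain local minima at much higher energy. We show that they cannot be found with few queries, and we determine the trade-off. For $0<\alpha<1$, the highest approximate local minimum that can be located with $N^{p^\alpha}$ energy evaluations and unlimited computation lies at $-(1+o_p(1))\sqrt{(1-\alpha)\log p/p}$. The results do not cover the Sherrington-Kirkpatrick model or other small values of $p$.

## 1 Introduction

This paper asks how much the choice of flipping rule can matter for a zero temperature quench. We work with the pure Ising $p$-spin model,

$$H(x)=-c_N\sum_{|S|=p}J_S\,x_S,\qquad x_S=\prod_{i\in S}x_i,\qquad c_N^2=\frac{N}{2\binom Np},\qquad x\in\{\pm1\}^N. \tag{1}$$

The sum runs over subsets of $\{1,\dots,N\}$, and the $J_S$ are i.i.d. standard Gaussians. To leading order in $N$, the cases $p=2$ and $p=3$ are the Sherrington-Kirkpatrick (SK) and 3-spin models as normalized in [1]. We call $e(x)=H(x)/N$ the energy. "With high probability" refers to $N\to\infty$ at fixed $p$.

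**Zero temperature quenches.** A quench repeatedly flips a spin whose flip lowers the energy. The greedy rule takes the largest decrease, and the reluctant rule takes the smallest. Parisi observed that the reluctant rule ends lower in the SK model [2]. Erba, Behrens, Krzakala and Zdeborová [1] found its final energy to be numerically compatible with the ground state. They asked why it does so well and how far the phenomenon extends. The rule is hard to analyse because it runs for about $N^2$ flips, far beyond the time scale of dynamical mean field theory.

**Reaching the algorithmic threshold.** For $p\ge3$ the natural benchmark is the threshold $e_{\rm alg}<0$ of El Alaoui, Montanari and Sellke [3], whose definition we recall in Appendix C. Incremental message passing reaches $e_{\rm alg}$ whenever the infimum defining it is attained. For even $p$, no Lipschitz algorithm goes lower [4].

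The simulations in [1, Appendix C] leave open whether the reluctant rule reaches $e_{\rm alg}$ for $p=3$. We study the same question at large $p$, for all flipping rules at once.

**Main results.** All statements concern the model (1) with $p$ larger than an absolute constant.

- Every quench that uses only observed fields and has an inverse-polynomial tolerance stops at an energy $e$ with $e/e_{\rm alg}\ge 1-O(\log\log p/\log p)$. The greedy and random rules need no tolerance. With a fixed tolerance exponent, no such quench improves on $-\sqrt{\log p/p}$ by more than a constant factor (Theorem 1).
- The reason is a query lower bound. For $a\le p^{o(1)}$, no algorithm making $N^a$ energy evaluations finds a local minimum above $-(1-o_p(1))\sqrt{\log p/p}$. We give a bound for every $a$ up to a constant fraction of $p$ (Theorem 2).
- This bound is sharp to leading order for $a=p^\alpha$, $0<\alpha<1$. We construct an algorithm, with unlimited computation, that attains it. The construction also shows that local minima with energy $O(p^{-1/2})$ exist (Theorem 3).

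## 2 Single spin-flip dynamics

Let $h_i=-\partial H/\partial x_i$ be the local field. Flipping spin $i$ changes $H$ by $2x_ih_i$, and the spin is *unsatisfied* if $x_ih_i<0$. We call $x$ *$\kappa$-stable* if $x_ih_i\ge-\kappa$ for all $i$. The local minima are the $0$-stable configurations.

We use the normalized stabilities and their average,

$$s_i(x)=\sqrt{2/p}\;x_ih_i,\qquad m(x)=\frac1N\sum_i s_i(x)=-\sqrt{2p}\;e(x). \tag{2}$$

For fixed $x$, each $s_i(x)$ is a standard Gaussian. Flipping spin $i$ changes $m$ by $-2ps_i/N$.

A *quench with tolerance* $\kappa\ge0$ starts from a configuration independent of $J$. At each step it reads all $N$ fields and flips one spin with $x_ih_i<-\kappa$. It stops when there is none. The choice may depend in any measurable way on all fields read so far and on independent randomness. Three examples are:

- **Greedy:** flip the eligible spin with the largest $|h_i|$.
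- **Random:** flip a uniformly chosen eligible spin.
- **Reluctant:** flip the eligible spin with the smallest $|h_i|$.

### 2.1 Related previous works

- **Quenches in the SK model.** The evidence on the reluctant rule in [1, 2] and in the recent study of Liu and Kunisky [5] is numerical. Dandi, Gamarnik, Pernice and Zdeborová [6] derive exact equations for block-sequential updates over a bounded number of sweeps. For $p=2$, every descent has polynomial length with high probability [7].
- **Spherical models.** In pure spherical models, local minima lie asymptotically at or below the threshold energy [8]. Sellke [9] proved that low temperature Langevin dynamics reaches this threshold. Theorem 1 is an Ising counterpart at large $p$, but it needs a different mechanism, because Ising models have high local minima. See [10, 11] for their annealed count.
- **Large $p$.** The scale $\sqrt{\log p/p}$ is that of the predicted dynamical transition. El Alaoui [12] proved shattering beyond it. One-step threshold algorithms for the related Max $k$XOR problem are analysed in [13].

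### 2.2 Results on the single spin-flip dynamics

Throughout, $p_0$ and $C$ denote absolute constants, which we have not optimized. Put

$$e_p=-\sqrt{\frac{\log p-3\log\log p}{p}} .$$

**Theorem 1.** *Let $p\ge p_0$. For each given flipping rule, the following hold with high probability.*

*(i) Let $1\le b\le\log p$ be an integer. A quench with tolerance $N^{-b}$ stops within $N^{b+1}$ flips, at a configuration $x$ with*
$$-C\sqrt{\frac{b\log p}{p}}\;\le\; e(x)\;\le\; e_p .$$

*(ii) The greedy and random quenches with tolerance zero reach energy $e_p$ or lower. The number of flips this takes is $O(N)$ in probability.*

*(iii) A quench with tolerance zero does not stop above $e_p$ within its first $N^{\lfloor\log p\rfloor}$ flips.*

The proof is in Section 3.3. To compare with message passing we need only a rough one-sided estimate, which Appendix C supplies: for $p\ge p_0$,

$$p\,e_{\rm alg}^2\le\log p+8\log\log p . \tag{3}$$

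It follows that $e_p/e_{\rm alg}\ge1-O(\log\log p/\log p)$.

At large $p$, therefore, the reluctant rule with tolerance $N^{-b}$ matches message passing to leading order, and so does every other rule. The left inequality in (i) limits what any rule can gain. In particular, these quenches stay far from the ground state, whose energy tends to $-\sqrt{\log2}$ as $p\to\infty$ [14].

The tolerance serves only to bound the running time. We do not prove that the reluctant rule with tolerance exactly zero stops within $N^{\lfloor\log p\rfloor}$ flips. For that rule, part (iii) gives the upper bound $e_p$ only on the event that it does.

## 3 Algorithms with polynomially many queries

We now drop the requirement that the dynamics be local or decrease the energy. A *query algorithm* adaptively chooses configurations and receives their exact energies. It may use independent randomness and unlimited computation between queries.

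A configuration is *inspected* once it and its $N$ neighbours have been queried. Inspecting the output costs only $N+1$ further queries. The class contains quenches, the synchronous rules of [1], simulated annealing, and restarts of any of these.

**Related works.** Huang and Sellke [15] show that low-degree algorithms cannot find *gapped* local minima. Our obstruction concerns ordinary local minima of high energy, and it assumes no stability of the algorithm.

Conditioning a Gaussian input on adaptive queries is a standard tool, used for example in [16]. Our counting lemma is an approximate version of the known link between shattered sets and dimensions of polynomial spaces [17]. The construction in Section 3.2 combines a second moment bound with concentration. This idea is due to Frieze [18], and was applied to stable local optima in [19].

### 3.1 Limits on what can be found

Let $\bar\Phi$ be the standard Gaussian tail and $\varphi$ the density. For an integer $a\ge1$, define $\delta$, $\varepsilon$ and $\theta$ by

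$$\delta=\frac{16(a+\log p)}{p},\qquad \varepsilon=8\delta\log(\mathrm e/\delta),\qquad \bar\Phi(\theta)=\varepsilon .$$

We assume $\delta\le1/200$, so that $1/p\le\varepsilon<1/2$. The bounds $\varphi(\theta)/(\theta+1)\le\bar\Phi(\theta)\le \mathrm e^{-\theta^2/2}$ give $0<\theta\le\sqrt{2\log p}$ and

$$\frac{\theta^2}{2}\ge\log\frac{p}{a+\log p}-\frac32\log\log p-C . \tag{4}$$

**Theorem 2.** *Let $p\ge p_0$ and $\delta\le 1/200$. For any algorithm making $O(N^a)$ queries, with probability $1-\mathrm e^{-\Omega(N)}$, every inspected configuration $x$ satisfies*

$$\frac1N\sum_i\big(m(x)-\theta-s_i(x)\big)_+\ \ge\ \frac{\varepsilon}{8p} \tag{5}$$

*and*

$$e(x)\ge-C\sqrt{\frac ap\log\frac pa}. \tag{6}$$

*In particular, if $\kappa=o(1)$, every inspected $\kappa$-stable configuration has $e(x)\le-\theta/\sqrt{2p}$.*

The last assertion follows because (5) provides a spin with $s_i\le m-\theta-\varepsilon/(8p)$. For a $\kappa$-stable configuration and large $N$, this forces $m\ge\theta$.

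The mechanism is a comparison of two entropies. At a fixed configuration, the stabilities behave like independent unit Gaussians centred at $m$. Being a local minimum then has probability about $\exp(-N\bar\Phi(m))$. With $2^N$ configurations to choose from, this cost is affordable as soon as $m$ is a large constant.

However, $N^a$ queries give appreciable information about at most $\exp(N\varepsilon/8)$ configurations, however the queries are chosen. A configuration must join this small set before it can be inspected. Just before it joins, its stabilities are still almost entirely random. The algorithm therefore needs $\bar\Phi(m)\lesssim\varepsilon$. Appendix A gives the proof.

### 3.2 Finding shallow minima with more queries

**Theorem 3.** *Let $p\ge p_0$, and let $a$ be an integer with $5000\log p\le a\le p$. There is an algorithm making $O(N^a)$ queries that, with high probability, outputs an $N^{-(a-2)}$-stable configuration $x$ with*

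$$e(x)\ge-\frac{\sqrt{2\log(p/a)}+12}{\sqrt{2p}} .$$

*With high probability an exact local minimum satisfying the same bound exists.*

The algorithm learns $H$ approximately on a Hamming ball of radius of order $aN/p$. It searches this ball exhaustively for a shallow well surrounded by an extensive barrier. Appendix B gives the details.

Taking $a=p$ shows that local minima exist with $e\ge-12/\sqrt{2p}$. This is a vanishing fraction of $e_p$, so Theorem 1 cannot be deduced from an absence of high local minima.

Combining Theorems 2 and 3 with (4) gives the following.

**Corollary 4.** *Fix $0<\alpha<1$ and let $a=\lfloor p^\alpha\rfloor$. The highest energy at which an algorithm with $O(N^a)$ queries can find an $o(1)$-stable configuration with high probability is*
$$-(1+o_p(1))\sqrt{(1-\alpha)\log p/p}.$$

### 3.3 Application to quenches

We now prove Theorem 1. Take $a=\lfloor\log p\rfloor+2$. By (4), $-\theta/\sqrt{2p}\le e_p$ for large $p$.

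Each $H(x)$ has variance $N/2$. A union bound gives $\max_x|H(x)|\le N$ with probability at least $1-2(2/\mathrm e)^N$. The usual Gaussian maximal inequality gives $\mathbb E\max_x|H(x)|\le N$ for large $N$.

**Part (i).** Each flip lowers $H$ by more than $2N^{-b}$. On the event $\max|H|\le N$, the quench therefore stops within $N^{b+1}$ flips. Truncated at that time, it is an algorithm with $O(N^{b+2})$ queries that inspects every configuration it visits. Its final configuration is $N^{-b}$-stable, so Theorem 2 gives $e\le e_p$. Applying (6) with $b+2$ in place of $a$ gives the other inequality.

**Part (iii).** Truncate the quench after $N^{\lfloor\log p\rfloor}$ flips and apply Theorem 2 in the same way.

**Part (ii).** Let $T$ be the first time at which $m\ge\theta$ or (5) fails, capped at $N^2$. Before time $T$,

$$\frac1N\sum_i(s_i)_-\ \ge\ \frac1N\sum_i(m-\theta-s_i)_+\ \ge\ \frac{\varepsilon}{8p},$$

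where $y_-=\max(-y,0)$. So unsatisfied spins exist, and both the maximum and the average of $|s_i|$ over them are at least $\varepsilon/(8p)$.

Given $J$ and the past, one greedy or random step thus raises $m$ by at least $\varepsilon/(4N)$ in expectation. Hence

$$\frac{\varepsilon}{4N}\,\mathbb E\,T\le2\,\mathbb E\max_x|m(x)|\le2\sqrt{2p},$$

and $\mathbb E\,T=O(N)$. With high probability $T<N^2$, and by Theorem 2 the inequality (5) does not fail during the first $N^2$ flips. So $m\ge\theta$ at time $T$. ∎

## 4 Conclusion

In the pure Ising $p$-spin model at large $p$, matching message passing to leading order does not require a clever flipping rule. Any quench with an inverse-polynomial tolerance does so, because the local minima that could stop it earlier take too many queries to find. The same argument bounds the possible advantage of one such rule over another by a factor depending only on the tolerance exponent.

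Three questions remain. The first is to bound the running time of the reluctant rule at tolerance zero. The second is to narrow the constant factor between the two sides of Theorem 1(i) for specific rules. The third is the case of small $p$. Our argument needs the query exponent to be much smaller than $p$, so it does not settle the conjectures of [1] for the SK and 3-spin models.

## Appendix A Derivation of the query bounds

### A.1 Preliminaries

View $J$ as a standard Gaussian vector indexed by the $p$-subsets $S$. Let $D_i$ be the coordinate projection onto the sets containing $i$. Define the unit vectors

$$u(x)=\binom Np^{-1/2}(x_S)_S,\qquad v_i(x)=\sqrt{N/p}\;D_iu(x).$$

Then $H(x)=-\sqrt{N/2}\,\langle J,u(x)\rangle$ and $s_i(x)=\langle J,v_i(x)\rangle$. The covariance matrix of $s(x)$ is

$$G=(1-\rho)\,\mathrm{Id}+\rho\,\mathbf 1\mathbf 1^{\mathsf T},\qquad \rho=\frac{p-1}{N-1}.$$

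Each query is a linear measurement of $J$. We orthonormalize the measurements, discard redundant ones, and pad to a deterministic number $T=O(N^a)$. The algorithm then observes $g_t=\langle J,f_t\rangle$ for orthonormal vectors $f_1,\dots,f_T$.

Let $\mathcal F_t$ be generated by the algorithm's randomness and $g_1,\dots,g_t$. The vector $f_t$ is $\mathcal F_{t-1}$-measurable. Let $\Pi_t$ be the projection onto the span of $f_1,\dots,f_t$. By induction on $t$, the law of $J$ given $\mathcal F_t$ is Gaussian with mean $\Pi_tJ$ and covariance $\mathrm{Id}-\Pi_t$. If $x$ is inspected, then $u(x)$ and all $v_i(x)$ lie in the range of $\Pi_T$.

Put $\eta(y)=y\log(\mathrm e/y)$ for $0<y\le1$, and $\eta(y)=1$ for $y>1$. This function is nondecreasing and concave.

### A.2 Few configurations lie near a small subspace

**Lemma 5.** *Fix an integer $1\le a<p$, a number $\tau\in(0,1)$, and $d\ge2(a+\log(4/\tau))/p$. For all large $N$ and every orthogonal projection $\Pi$ of rank $O(N^a)$, each of the sets*

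$$\{x:\|\Pi u(x)\|^2>\tau\},\qquad \Big\{x:\sum_i\|\Pi v_i(x)\|^2>\tau N\Big\}$$

*has at most $\mathrm e^{\eta(d)N}$ elements.*

*Proof.* We may assume $d<1$. Suppose that one of the sets, $A$, has more than $\mathrm e^{\eta(d)N}\ge\sum_{j\le dN}\binom Nj$ elements. By the Sauer–Shelah lemma [20], there is a set $I$ of $\lfloor dN\rfloor+1$ coordinates on which $A$ realizes every sign pattern. Choose one element of $A$ for each pattern, and let $x$ be uniform among these choices. Then $x_I$ is uniform on $\{\pm1\}^I$. We know nothing about the other coordinates.

Let $L$ project onto the sets $S$ with $|S\cap I|\le a$. The number $\pi_N=\|Lu(x)\|^2$ does not depend on $x$, and

$$\lim_{N\to\infty}\pi_N=\mathbb P(\mathrm{Bin}(p,d)\le a)\le \mathrm e^{a}\big(1-d(1-1/\mathrm e)\big)^p\le \mathrm e^{a-dp/2}\le\tau/4 .$$

Since $\sum_iD_i=p\,\mathrm{Id}$, we also have $\sum_i\|Lv_i(x)\|^2=N\pi_N$.

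For the remaining part, split each $S$ into $R=S\setminus I$ and $W=S\cap I$. For any vector $f$,

$$\langle f,(\mathrm{Id}-L)u(x)\rangle=\binom Np^{-1/2}\sum_{\substack{R\subset I^c\\|R|\le p-a-1}}x_R\sum_{\substack{W\subset I\\|W|=p-|R|}}f_{R\cup W}\,x_W .$$

There are at most $pN^{p-a-1}$ sets $R$. Apply Cauchy–Schwarz to the outer sum, which removes the signs $x_R$. The monomials $x_W$ are orthonormal, so

$$\mathbb E\langle f,(\mathrm{Id}-L)u(x)\rangle^2\le C_pN^{-a-1}\|f\|^2, \tag{7}$$

with $C_p$ depending only on $p$. Applying (7) to each $D_if$ and summing gives

$$\mathbb E\sum_i\langle f,(\mathrm{Id}-L)v_i(x)\rangle^2\le C_pN^{-a}\|f\|^2 .$$

Now sum over an orthonormal basis of the range of $\Pi$. Both $\mathbb E\|\Pi(\mathrm{Id}-L)u\|^2$ and $N^{-1}\mathbb E\sum_i\|\Pi(\mathrm{Id}-L)v_i\|^2$ are $O(1/N)$. Since $x\in A$, the triangle inequality in $L^2$ gives $\sqrt\tau\le\sqrt{\tau/4}+o(1)$, a contradiction. ∎

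### A.3 A Gaussian lower tail

For $s\in\mathbb R^N$ with coordinate average $\bar s$, write $\Delta(s)=N^{-1}\sum_i(s_i-\bar s+\theta)_-$. This is the left side of (5).

**Lemma 6.** *Let $s$ be Gaussian with arbitrary mean and covariance $G-E$, where $0\preceq E\preceq G$ and $\operatorname{tr}E\le p^{-7}N$. For $p\ge p_0$ and large $N$,*

$$\mathbb P\big(\Delta(s)<\varepsilon/(8p)\big)\le \mathrm e^{-\varepsilon N/4}.$$

*Proof.* The matrix $F=G^{-1/2}EG^{-1/2}$ satisfies $0\preceq F\preceq\mathrm{Id}$ and $\operatorname{tr}F\le2p^{-7}N$. Let $P$ project onto the span of $\mathbf 1$ and the eigenvectors of $F$ with eigenvalue above $1/p$. Then $\operatorname{rank}P\le4p^{-6}N$.

Put $Q=\mathrm{Id}-P$ and $\sigma=1-1/p$. We have $\mathrm{Id}-F\succeq\sigma Q$. Also $G^{1/2}QG^{1/2}=(1-\rho)Q$, because $Q\mathbf 1=0$. Thus $G-E\succeq\sigma^2Q$ for large $N$.

We can therefore write $s=s'+\sigma Qg$, with $g$ standard Gaussian and independent of $s'$. The vectors $s$ and $s'$ have the same average. Set

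$$y_i=s_i'-\bar s+\theta,\qquad z_i=y_i+\sigma g_i=s_i-\bar s+\theta+\sigma(Pg)_i .$$

Then $\sum_i(z_i)_-\le N\Delta(s)+\|Pg\|_1$. Since $Pg$ is independent of $s$,

$$\mathbb E\,\mathrm e^{-pN\Delta(s)}\;\mathbb E\,\mathrm e^{-p\|Pg\|_1}\le\mathbb E\,\mathrm e^{-p\sum_i(z_i)_-}. \tag{8}$$

By Jensen's inequality, the second factor on the left is at least $\exp(-p\sqrt{N\operatorname{rank}P})\ge\exp(-2N/p^2)$.

Given $s'$, the right side of (8) equals $\prod_i\psi(y_i)$, where $\psi(y)=\mathbb E\,\mathrm e^{-p(y+\sigma g_1)_-}$. The function $\psi$ is a convolution of log-concave functions, so it is log-concave. The $y_i$ have average $\theta$, and hence the product is at most $\psi(\theta)^N$. Moreover,

$$1-\psi(\theta)\ge(1-1/\mathrm e)\,\bar\Phi\Big(\theta+\frac{\theta+1}{p-1}\Big)\ge(1-1/\mathrm e)\Big(1-\frac{(\theta+1)^2}{p-1}\Big)\varepsilon\ge\frac\varepsilon2 .$$

Here we used $\varphi(\theta)\le(\theta+1)\bar\Phi(\theta)$ and $\theta\le\sqrt{2\log p}$.

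Markov's inequality now bounds the required probability by $\exp\{N(\varepsilon/8+2/p^2-\varepsilon/2)\}$. This is at most $\mathrm e^{-\varepsilon N/4}$ because $\varepsilon\ge1/p$. ∎

### A.4 Proof of inequality (5)

Let $\tau=p^{-7}$. For each $x$, let $t_x$ be the first $t\le T$ with $\sum_i\|\Pi_tv_i(x)\|^2>\tau N$. Put $t_x=\infty$ if there is none. Every inspected $x$ has $t_x<\infty$.

Lemma 5 applies to $\Pi_T$ with $d=\delta$. So, in every run, at most $\mathrm e^{\eta(\delta)N}=\mathrm e^{\varepsilon N/8}$ configurations have $t_x<\infty$.

The event $\{t_x=t\}$ belongs to $\mathcal F_{t-1}$, because $f_t$ is chosen before $g_t$ is seen. On this event, the law of $s(x)$ given $\mathcal F_{t-1}$ has covariance $G-E$, where

$$E_{ij}=\langle\Pi_{t-1}v_i(x),\Pi_{t-1}v_j(x)\rangle,\qquad \operatorname{tr}E\le\tau N .$$

Applying Lemma 6 and summing over $t$ and $x$,

$$\sum_x\mathbb P\big(t_x<\infty\text{ and (5) fails at }x\big)\le \mathrm e^{-\varepsilon N/4}\sum_x\mathbb P(t_x<\infty)\le \mathrm e^{-\varepsilon N/8}. \qquad ∎$$

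### A.5 Proof of inequality (6)

Fix $x$, and put $c_t=\langle f_t,u(x)\rangle$ and $V_t=\sum_{r\le t}c_r^2=\|\Pi_tu(x)\|^2$. Let $K=\lceil\log_2p\rceil$. Split the times into layers:

$$\mathcal T_k=\{t:4^{-k-1}<V_t\le4^{-k}\}\quad(0\le k<K),\qquad \mathcal T_K=\{t:V_t\le4^{-K}\}.$$

Let $Y_k(x)=\sum_{t\in\mathcal T_k}c_tg_t$. For an inspected $x$ we have $\langle J,u(x)\rangle=\sum_kY_k(x)$.

Put $\eta_k=\eta(8(k+1)a/p)$ for $k<K$, and $\eta_K=1$. At most $\mathrm e^{\eta_kN}$ configurations have $\mathcal T_k\ne\emptyset$. For $k<K$ this is Lemma 5 with $\tau=4^{-k-1}$, and for $k=K$ it is trivial.

Both $c_t$ and the event $\{t\in\mathcal T_k\}$ are $\mathcal F_{t-1}$-measurable, and $\sum_{t\in\mathcal T_k}c_t^2\le4^{-k}$. Start the Gaussian exponential martingale just before the first step of $\mathcal T_k$. This gives

$$\mathbb P\big(Y_k(x)>2^{1-k}\sqrt{\eta_kN}\big)\le \mathrm e^{-2\eta_kN}\,\mathbb P(\mathcal T_k\ne\emptyset).$$

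After summing over $x$ and $k$, the probability that any of these events occurs is $\mathrm e^{-\Omega(N)}$.

By concavity, $\eta_k\le8(k+1)\eta(a/p)$ for $k<K$. Also $2^{-K}\le1/p\le\sqrt{\eta(a/p)}$. Every inspected $x$ therefore has $\langle J,u(x)\rangle\le C\sqrt{\eta(a/p)N}$, which gives (6). ∎

## Appendix B Construction of shallow minima

For two configurations that differ on a set $Y$, write $n_S=|S\cap Y|$ and $q=1-2|Y|/N$. Expectations involving $n_S$ are over a uniform $p$-set $S$. As $N\to\infty$, the mean of $(-1)^{n_S}$ is $q^p+o(1)$. If $S$ is conditioned to contain $j\le2$ given sites, the mean is $\pm q^{p-j}+o(1)$, with one minus sign for each given site in $Y$.

We use the parameters

$$n=\Big\lfloor\frac{aN}{100p}\Big\rfloor,\qquad r=p^{-2},\qquad k=\lfloor rN\rfloor,\qquad M=\sqrt{2\log(p/a)}+7 .$$

### B.1 Learning a Hamming ball

Let $y$ be obtained from $\mathbf 1$ by flipping the set $Y$. Expanding $y_S=\prod_{i\in S}(1-2\cdot1_{i\in Y})$ gives

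$$H(y)=\sum_{W\subset Y}\beta_W,\qquad \beta_W=-c_N(-2)^{|W|}\sum_{S\supset W}J_S .$$

Query all configurations within distance $a$ of $\mathbf 1$. By Möbius inversion, these $O(N^a)$ queries determine $\beta_W$ for $|W|\le a$. They therefore determine $\hat H(y)=\sum_{W\subset Y,\,|W|\le a}\beta_W$.

The coefficient of $c_NJ_S$ in $H(y)-\hat H(y)$ vanishes if $n_S\le a$, and has size at most $3^{n_S}$ otherwise. A hypergeometric moment generating function is bounded by the corresponding binomial one. So for $|Y|\le aN/(50p)$,

$$\operatorname{Var}\big(H(y)-\hat H(y)\big)\le\frac N2\,\mathrm e^{-a}\,\mathbb E(9\mathrm e)^{n_S}\le\frac N2\,\mathrm e^{-a+(9\mathrm e-1)a/50}\le\frac N2\,\mathrm e^{-a/2}.$$

A union bound shows that, with high probability,

$$|H(y)-\hat H(y)|\le \mathrm e^{-a/4}N\le p^{-2}N\qquad\text{whenever }|Y|\le aN/(50p). \tag{9}$$

### B.2 A single shallow well

Let $A_x$ be the event that $s_i(x)\ge1$ for all $i$ and $m(x)\le M$. Its probability $P_*$ does not depend on $x$. We first show that

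$$P_*\ge \mathrm e^{-n/8}. \tag{10}$$

Write $s_i=\sqrt{1-\rho}\,g_i+\sqrt\rho\,g_0$ with independent standard Gaussians, and put $\mu=M-1\ge6$. The event $A_x$ holds under the following three conditions:

- $\sqrt\rho\,g_0\in[\mu,\mu+\frac12]$;
- $g_i\ge1-\mu$ for all $i\ge1$;
- the average of $g_1,\dots,g_N$ is at most $\frac12$.

Given the second condition, the third holds with high probability by the law of large numbers. Hence

$$-\frac{\log P_*}N\le\frac{\mu^2}{2(p-1)}+2\bar\Phi(\mu-1)+o(1)\le\frac{3\log p}p+\mathrm e^{-12}\,\frac ap<\frac a{1000\,p},$$

which proves (10).

Next let $B_x$ be the event that $H(y)\ge H(x)+p^{-3/2}N$ for every $y$ at distance exactly $k$ from $x$. We claim that

$$\mathbb P(B_x\mid A_x)\ge1/2 . \tag{11}$$

Fix such a $y$, with flipped set $Y$, and take $q=1-2r$. The covariance of $H(y)$ with $s_i(x)$ takes one value for $i\in Y$ and another for $i\notin Y$. These values are $\pm\sqrt{p/2}\,(q^{p-1}+o(1))$, with the plus sign on $Y$. Gaussian regression therefore gives

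$$\mathbb E[H(y)\mid s(x)]=\lambda\sum_{i\in Y}(s_i-m)+(q^p+o(1))H(x),\qquad\lambda=\sqrt{2p}\,q^{p-1}+o(1).$$

Now use $H(x)=-Nm/\sqrt{2p}$ and $1-q^p\ge2rp\,q^{p-1}$. On $A_x$ we obtain

$$\mathbb E[H(y)-H(x)\mid s(x)]\ge\lambda\sum_{i\in Y}s_i-o(N)\ge1.3\,p^{-3/2}N .$$

The conditional variance is at most the unconditional variance of $H(y)-H(x)-\sqrt{2p}\sum_{i\in Y}s_i$. In this sum the coefficient of $c_NJ_S$ has size $|(-1)^{n_S}-1+2n_S|$, whose square is at most $8n_S(n_S-1)$. So the variance is at most $4p^2r^2N=4N/p^2$.

A downward deviation of $0.3\,p^{-3/2}N$ thus has conditional probability at most $\mathrm e^{-N/(100p)}$. There are at most $\exp\{Np^{-2}\log(\mathrm ep^2)\}$ choices of $y$. A union bound proves (11) for large $p$.

### B.3 Existence of a well in the ball

Consider configurations equal to $+1$ outside the first $n$ coordinates. In this subcube, a Hamming ball of radius $n/4$ contains at most a fraction $\mathrm e^{-n/8}$ of the points. Greedy packing therefore gives a set $\mathcal C$ with $|\mathcal C|\ge \mathrm e^{n/8}$ and pairwise distances at least $n/4$.

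For distinct $x,y\in\mathcal C$ we have $0<q\le1-a/(200p)+o(1)$. The cross-covariance matrix of $s(x)$ and $s(y)$ is symmetric. Its diagonal entries have size $q^{p-1}+o(1)$, and its other entries have size $\rho\,(q^{p-2}+o(1))$. Bounding row sums, and using $G\succeq(1-\rho)\mathrm{Id}$, the cross-covariance of the whitened vectors has operator norm at most

$$2p\,\mathrm e^{-a/400}\le\zeta:=p^{-4}.$$

We use Nelson's hypercontractive inequality [21] in the following form. If two jointly Gaussian standard vectors have cross-covariance of norm at most $\zeta$, then events $A$ and $A'$ determined by them satisfy

$$\mathbb P(A\cap A')\le\big(\mathbb P(A)\,\mathbb P(A')\big)^{1/(1+\zeta)} .$$

Let $Z$ count the $x\in\mathcal C$ for which $A_x\cap B_x$ holds. By (10) and (11), $|\mathcal C|P_*\ge1$ and $\mathbb EZ\ge|\mathcal C|P_*/2$. Dropping the events $B_x$ from the second moment gives

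$$\mathbb EZ^2\le|\mathcal C|P_*+|\mathcal C|^2P_*^{2-2\zeta}\le2|\mathcal C|^2P_*^{2-2\zeta}.$$

Hence $\mathbb P(Z>0)\ge P_*^{2\zeta}/8\ge \mathrm e^{-2\zeta N}/8$.

Define the score

$$\mathrm{sc}(x)=\min\Big\{\min_{y:\ \mathrm{dist}(x,y)=k}H(y)-H(x)-p^{-3/2}N,\ \ H(x)+\frac{MN}{\sqrt{2p}}\Big\},$$

and let $X=\max_{x\in\mathcal C}\mathrm{sc}(x)$. If $Z>0$ then $X\ge0$. As a function of $J$, the variable $X$ is $\sqrt{2N}$-Lipschitz, so each of its tails at distance $t$ from the mean is at most $\mathrm e^{-t^2/(4N)}$.

The upper tail and the bound on $\mathbb P(Z>0)$ give $\mathbb EX\ge-3p^{-2}N$. The lower tail then gives $X\ge-4p^{-2}N$ with high probability.

### B.4 The algorithm

Compute the scores using $\hat H$ in place of $H$, and let $\hat x\in\mathcal C$ be a maximizer. Since $n+k\le aN/(50p)$, the estimate (9) applies to every configuration involved. Each computed score is within $2p^{-2}N$ of the true one, so $\mathrm{sc}(\hat x)\ge-8p^{-2}N$.

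Consequently every configuration at distance $k$ from $\hat x$ has energy strictly above that of $\hat x$. Also $e(\hat x)\ge-M/\sqrt{2p}-8p^{-2}$.

Run the greedy rule with tolerance $N^{-(a-2)}$ from $\hat x$. It cannot reach distance $k$. As in Section 3.3, with high probability it stops after $O(N^a)$ queries. In addition, the minimizer of $H$ on the ball of radius $k$ around $\hat x$ is not on the boundary, so it is an exact local minimum.

It remains to bound the energy inside this ball. For configurations at distance at most $k$,

$$\operatorname{Var}(H(x)-H(y))\le2N\,\mathbb P(n_S\ge1)\le2N/p .$$

A union bound over $4^N$ pairs shows that, with high probability, all such pairs satisfy $|e(x)-e(y)|\le3/\sqrt p$. Every point of the ball therefore has

$$e\ge-\frac{M}{\sqrt{2p}}-\frac8{p^2}-\frac3{\sqrt p}\ge-\frac{M+5}{\sqrt{2p}} .$$

This proves Theorem 3. ∎

## Appendix C An estimate of the algorithmic threshold

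Let $\xi(t)=t^p/2$. Following [3], $|e_{\rm alg}|$ is the infimum of

$$\mathsf P(\gamma)=\Psi_\gamma-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,dt$$

over $\gamma\ge0$ such that $\xi''\gamma$ is integrable and has bounded variation on each $[0,t]$ with $t<1$. Here $\Psi_\gamma$ is the value at the origin of the solution of the Parisi equation with terminal condition $|x|$. It has the control representation

$$\Psi_\gamma=\sup_{|\alpha|\le1}\mathbb E\Big[|X_1|-\frac12\int_0^1\xi''\gamma\,\alpha_t^2\,dt\Big],\qquad dX_t=\xi''\gamma\,\alpha_t\,dt+\sqrt{\xi''}\,dB_t,\quad X_0=0,$$

where $\alpha$ is progressively measurable. This holds for step functions $\gamma$ [22], and extends by continuity of both sides in the $L^1$ norm of $\xi''\gamma$.

**Reduction to one inequality.** Put $\sigma(t)=\sqrt{\xi'(t)}$ and $\Lambda=\sigma(1)=\sqrt{p/2}$. For a large parameter $\mu$, choose $\gamma=\mu/(2\sigma)$ on $(0,1)$. Then $\xi''\gamma=\mu\sigma'$, so $\gamma$ is admissible, and

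$$\frac12\int_0^1t\,\xi''\gamma\,dt=\frac{\mu\Lambda}2\cdot\frac{p-1}{p+1}.$$

Suppose that $F$ is an even $C^2$ function, that $F'$ is bounded, that $F(y)-|y|$ is nonnegative and bounded, and that

$$F''+\frac\mu2F'^2+F-yF'\le\frac\mu2+\nu . \tag{12}$$

Set $U(t,x)=\sigma F(x/\sigma)+(\mu/2+\nu)(\Lambda-\sigma)$. By (12),

$$\partial_tU+\tfrac12\xi''\big(\partial_x^2U+\gamma(\partial_xU)^2\big)\le0,\qquad U(1,x)\ge|x| .$$

Apply Itô's formula on $[t_0,1]$, use $\alpha\,\partial_xU-\alpha^2/2\le(\partial_xU)^2/2$, and let $t_0\to0$. This gives $\Psi_\gamma\le(\mu/2+\nu)\Lambda$, and therefore

$$|e_{\rm alg}|\le\Lambda\Big(\frac\mu{p+1}+\nu\Big)\le\frac{\mu+p\nu}{\sqrt{2p}} . \tag{13}$$

**Choice of $F$.** For $y\ge0$ write $z=\mu-y$, and put $y_0=\mu-6$. Define $w$ by $w(0)=0$, with $w'=z-12/z$ for $y\le y_0$ and $w'=4$ for $y\ge y_0$. Set

$$r=\frac2{1+\mathrm e^{w}},\qquad R(y)=\int_y^\infty r,\qquad F(y)=y+R(y),\qquad\nu=2\mathrm e^{-w(y_0)} .$$

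Since $F'(0)=0$, the even extension of $F$ is $C^2$. Integrating $w'$ gives $\nu\le C\mu^{12}\mathrm e^{-\mu^2/2}$. Using $r'=-w'r(1-r/2)$, condition (12) becomes

$$\Theta(y):=(w'-z)\,r\,(1-r/2)+\tfrac12yr^2+R\le\nu .$$

*For $y\ge y_0$*, we have $r\le\nu \mathrm e^{-4(y-y_0)}$, so $R\le\nu/4$. For large $\mu$ we also have $yr\le1$. Hence $\Theta\le(y-y_0)r+r/2+R\le\nu$.

*For $y\le y_0$*, concavity of $w$ gives $w\ge\mu y/4$ for large $\mu$, so $yr\le3/\mu\le3/z$. Since $1-r/2\ge1/2$, it follows that $\Theta\le R-4r/z$. This last function is increasing in $y$, because $z\ge6$ and its derivative is

$$r\Big[-1+\frac{4w'}z\Big(1-\frac r2\Big)-\frac4{z^2}\Big]\ge r\Big[-1+\frac43-\frac19\Big]>0 .$$

So $\Theta\le R(y_0)\le\nu$, and (12) holds.

Finally take $\mu^2=2\log p+14\log\log p$. Then $p\nu=O(1/\log p)$, and (13) gives $p\,e_{\rm alg}^2\le\log p+7\log\log p+o_p(1)$. This proves (3). ∎
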